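# Near-Optimal Differentially Private MMD Training for Every Generator Class

Claude

*Autonomous unpublished manuscript*

## Abstract

A generator can be trained privately by fitting it to a noisy mean embedding of the data. Harder et al. (2023) bound the resulting excess squared maximum mean discrepancy (MMD) by $\mathcal O_p(\tau^2D+\tau r\sqrt D)$, where $\tau$ is the noise level, $D$ the number of features, and $r$ the MMD of the best generator. We replace this by a dimension-free rate that is nearly optimal for each generator class, convex or not, and each $r$. It is attained by releasing one extra scalar and using it to choose the resolution at which the generator is fitted. For features ranging over the unit ball, we prove a lower bound against all algorithms with concentrated differential privacy. It matches up to constant rescalings of $\tau$ and $r$ and a factor $\log(2+\min\{D,r^2/\tau^2\})$. This logarithm is necessary: on some classes, a different private algorithm beats every use of the noisy embedding by that factor.

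## 1 INTRODUCTION

Iterative private training spends some of its privacy budget at every step. Mean embedding methods such as DP-MERF (Harder et al., 2021) and DP-MEPF (Harder et al., 2023) avoid this. They perturb one average of feature vectors, and then train without returning to the data.

The main theoretical result for DP-MEPF is an "optimistic" rate. With $m$ records and noise multiplier $\sigma$, the squared MMD of the private minimizer exceeds that of the non-private minimizer by

$$\mathcal O_p\big(\tau^2D+\tau r\sqrt D\big),\qquad \tau=2\sigma/m, \tag{1}$$

where $r$ is the MMD of the non-private minimizer. This bound is the same for all generator classes, and it is vacuous once $D\ge\tau^{-2}$. It also does not say whether an algorithm with repeated access to the data could do much better.

What is the true cost of privacy for a given class? We show that it has two parts. One is a local entropy term, present even when the class fits the data exactly. The other is the largest Gaussian width of a small set of generators that are nearly tied for the best fit. A modification of DP-MEPF attains their sum without knowing $r$. Its rate is never worse than (1), and can be smaller than the actual error of DP-MEPF by a factor of order $\sqrt D$.

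Our lower bound holds for every class separately. It shows that, under concentrated differential privacy, further access to the data gains at most a logarithmic factor. We construct classes where that factor is gained, and show that it disappears for sufficiently large samples.

## 2 BACKGROUND

Throughout, $c,C>0$ are universal constants that may change between occurrences, $B(y,u)$ is a closed Euclidean ball, and $Z\sim\mathcal N(0,I_D)$.

**Maximum Mean Discrepancy.** Let $\Phi:\mathcal X\to\mathbb R^D$ satisfy $\|\Phi(x)\|\le1$. After rescaling, this covers both the one-moment and the two-moment features of DP-MEPF. A dataset has embedding $\mu=\frac1m\sum_i\Phi(x_i)$, and a generator distribution $Q_\theta$ has embedding $\mathbb E_{Q_\theta}\Phi$. The MMD is the distance between embeddings (Gretton et al., 2012).

Let $K$ be the closure of the set of generator embeddings. We identify generators with points of the compact set $K$, and define the *misfit* and the *excess* by

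$$r_\mu=\min_{k\in K}\|\mu-k\|,\qquad L_\mu(k)=\|\mu-k\|^2-r_\mu^2 .$$

DP-MEPF returns a point of $K$ nearest to $\mu+\tau Z$, and (1) bounds its excess.

**Differential privacy.** An algorithm is $\rho$-zCDP (zero-concentrated differentially private) if its output laws on datasets differing in one record have Rényi divergence $D_\alpha\le\alpha\rho$ for all $\alpha>1$. We use three facts from Bun and Steinke (2016).

- Adding $\mathcal N(0,\tau^2I)$ to a statistic of sensitivity $\Delta$ is $\Delta^2/(2\tau^2)$-zCDP.
- For datasets differing in $j$ records, $D_\alpha\le\alpha\rho j^2$. This includes the KL divergence, $\alpha=1$.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

**Width and local entropy.** The Gaussian width of $S$ is $w(S)=\mathbb E\sup_{k\in S}\langle Z,k\rangle$. A set is *$u$-separated* if its pairwise distances are at least $u$. Let $H(u)$ be the logarithm of the largest size of a $u$-separated subset of $K\cap B(y,2u)$, over all $y\in K$. The doubling dimension $p=\sup_uH(u)$ is at most $D\log5$, by comparing volumes.

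## 3 METHOD

Fine details of the generator class let it fit the noise. We discard details below the scale

$$\eta(\tau,r)=\sup\{u>0:\ \tau^2H(u)\ge u^2+r^2\},\qquad\sup\emptyset=0 .$$

This scale depends on the misfit, which we estimate privately. Let $A$ be a sufficiently large universal constant.

**Step 1.** Release $\tilde\mu=\mu+\tau Z$ and $\tilde r=\max\{0,r_\mu+\tau\xi\}$, with $\xi\sim\mathcal N(0,1)$ independent of $Z$.

**Step 2.** Put $\eta=\eta(A\tau,\tilde r)$. Let $K_\eta$ be a maximal $3\eta$-separated subset of $K$, chosen by a fixed rule, with $K_0=K$.

**Step 3.** Return a point $\hat k\in K_\eta$ nearest to $\tilde\mu$.

**Privacy.** Both $\mu$ and $r_\mu$ have sensitivity at most $2/m$, so the method is $\sigma^{-2}$-zCDP. Multiplying the noise by $\sqrt2$ restores the guarantee of releasing $\tilde\mu$ alone.

## 4 THEORETICAL ANALYSIS

All results in this section are proved in Appendix A.

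Call a nonempty finite set $T\subseteq K$ a *$(\tau,r)$-tie* if $\log|T|\le r^2/\tau^2$ and there is a point $y\in\mathbb R^D$ with

$$r_y\le r\qquad\text{and}\qquad\max_{k\in T}L_y(k)\le\tau w(T).$$

At the target $y$, the members of $T$ are so close to optimal that noise of size $\tau$ can reorder them. Define

$$\Psi(\tau,r)=\eta(\tau,0)^2+\sup\{\tau w(T):\ T\text{ is a }(\tau,r)\text{-tie}\}.$$

This quantity is nondecreasing in $r$.

**Theorem 4.1 (Upper bound).** *For every class $K$, every dataset and every $\lambda\ge1$, the output of Section 3 satisfies, with probability at least $1-2e^{-\lambda}$,*

$$L_\mu(\hat k)\le C\lambda\big(\tau^2+\Psi(A\tau,2r_\mu)\big).$$

*The unmodified DP-MEPF minimizer satisfies the same bound with $r_\mu$ replaced by $r_\mu+A\tau\sqrt p$.*

Both statements imply (1), because

$$\Psi(\tau,r)\le C\min\big\{\tau^2p+\tau r\sqrt p,\ \ \tau w(K)\big\}. \tag{2}$$

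For the first bound, note that $\eta(\tau,0)^2\le\tau^2p$. A tie with $t=\tau w(T)$ lies in a ball of radius $\sqrt{r^2+t}$, so Dudley's inequality gives $t\le C\tau\sqrt{p(r^2+t)}$. For the second, $w(T)\le w(K)$, and $u^2\le\tau^2H(u)$ implies $u^2\le\tau u\sqrt{H(u)}\le C\tau w(K)$ by Sudakov's inequality.

We next compare with all private algorithms. Like (1), Theorem 4.1 uses only the norm bound on $\Phi$, so we let the features range over the whole unit ball. For the rest of this section, assume

$$\Phi(\mathcal X)=B(0,1),\qquad K\subseteq B(0,\tfrac12),\qquad 0\le r\le\tfrac14,\qquad\sigma\ge1. \tag{3}$$

Let $R^*(r)$ be the infimum, over $K$-valued $\sigma^{-2}$-zCDP algorithms, of the largest expected excess on datasets of size $m$ with misfit at most $r$. These algorithms may know $r$.

**Theorem 4.2 (Lower bound).** *Under (3), for every class $K$,*

$$R^*(r)\ge\frac c\Lambda\,\Psi\Big(\frac\tau{800},\frac r{25}\Big),\qquad\Lambda=\log\Big(2+\min\Big\{D,\frac{r^2}{\tau^2}\Big\}\Big).$$

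Thus, at the same privacy level and with a constant multiple of the sample size, our method has expected excess at most $C(\tau^2+\Lambda R^*(r))$ whenever the misfit is at most $r/50$. This holds for all $r$ simultaneously.

The term $\tau^2$ can be dropped if $K$ is connected and has diameter at least $\tau$. Indeed, then $H(u)\ge\log2$ for $u\le\tau$, so $R^*(r)\ge R^*(0)\ge c\tau^2$.

The factor $\Lambda$ is constant in the interpolating regime $r=\mathcal O(\tau)$. It can also be removed when $r>0$ and $D$ are fixed, privacy is strong enough, and $m$ is large.

**Theorem 4.3 (Large samples).** *There is a universal $c_0>0$ such that, under (3), if $\sigma\ge C$, $m\ge C^D\sigma$ and $r\ge\tau\sqrt D$, then*

$$R^*(r)+\tau^2\ge c\,\Psi(c_0\tau,r/2).$$

In general, however, the logarithm is a real cost of perturbing the embedding.

**Theorem 4.4 (The logarithm is necessary).** *Let $J\ge1$ be an integer with $r:=8^J\tau\le1/4$. There are a dimension $D$ and a finite class $K$ satisfying (3), with $\Lambda\asymp J$, such that:*

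1. *$R^*(r)\le C2^J\tau^2$.*
2. *For every $b\in(0,1]$, every rule that sees only the releases of Step 1 at noise level $b\tau$ has expected excess at least $cbJ2^J\tau^2$ on some dataset with misfit at most $2\cdot4^J\tau$.*

Fix any $c_1\in(0,1]$. Part 2 and Theorem 4.1, applied with $b=c_1/A$, show that $\Psi(c_1\tau,c_1r)$ is at least of order $J2^J\tau^2$ as $J\to\infty$. By part 1, the factor $\Lambda$ in Theorem 4.2 cannot be replaced by $o(\Lambda)$, whatever constants are used.

## 5 RELATED WORK

The closest result is (1), which is Proposition 4.3 of Harder et al. (2023). Yang et al. (2023) give the corresponding rate for neural tangent features. Ding, He and Zhu (2026) obtain nearly minimax MMD rates under $(\epsilon,\delta)$-DP for particular kernels. Their output is an unrestricted synthetic dataset, whereas we study the excess within a prescribed class.

The global width bound in (2) is the type of guarantee given by the projection mechanism (Nikolov, Talwar and Zhang, 2013). Błasiok et al. (2019) introduced projection after coarsening to a net. Step 2 builds on their idea, and our cone example adapts theirs. Their optimality results concern query release at constant accuracy, where there is no misfit. The packing part of our lower bound follows Bun and Steinke (2016). Kattis and Nikolov (2017) prove lower bounds in terms of the width of the data domain rather than that of the output class.

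Without privacy, local entropy goes back to Le Cam and Birgé. It determines the minimax rate for a Gaussian mean lying in a convex or star-shaped set (Neykov, 2022; Prasadan and Neykov, 2024). Localized widths control convex least squares, which can be suboptimal (Chatterjee, 2014), and they give oracle inequalities under misspecification (Bellec, 2018). Lecué and Mendelson (2010) bound the error of empirical risk minimization from below by the width of a set of tied minimizers. Our lower bound uses near ties and applies to every zCDP algorithm.

Theorem 4.3 uses the convex-order form of Talagrand's comparison theorem (van Handel, 2025). The second-moment calculation in Theorem 4.4 is of the kind used to detect paths in trees (Arias-Castro et al., 2008).

## 6 EXAMPLES

**Large classes.** Suppose $H(u)\le C_1u^{-q}$ with $q>2$. Summing over dyadic scales bounds the global entropy by a multiple of $u^{-q}$. Dudley's inequality then gives $w(T)\lesssim(\log|T|)^{1/2-1/q}$ for finite $T\subseteq K$. Hence

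$$\Psi(\tau,r)\lesssim\tau^{4/(2+q)}+\tau^{2/q}r^{1-2/q},$$

with constants depending only on $q$ and $C_1$. Both (1) and $\tau w(K)$ can grow polynomially with $D$ for such classes, as they do for an ellipsoid with semi-axes proportional to $i^{-1/q}$.

**A class on which DP-MEPF overfits.** Let $\ell=\tau D^{1/4}\le1/4$ and

$$K=\{(a,v)\in\mathbb R\times\mathbb R^{D-1}:\ 0\le a\le\ell,\ \|v\|\le\tau a/\ell\}.$$

This cone lies within $\tau$ of a segment, so $H(u)\le C$ for $u\ge4\tau$. At $\mu=0$, Theorem 4.1 gives excess $\mathcal O_p(\tau^2)$.

DP-MEPF instead maximizes $2\tau\langle Z,k\rangle-\|k\|^2$ over $K$. As $D\to\infty$, the best point with $a=\ell$ has value at least $(1-o_p(1))\ell^2$. All points with $a\le\ell/4$ have value at most $(\frac12+o_p(1))\ell^2$. Its excess is therefore at least $\tau^2\sqrt D/16$ with probability tending to one. No sharper analysis of the unmodified minimizer could give our rate.

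## 7 DISCUSSION

One noisy embedding and one noisy scalar suffice for nearly optimal private training in every generator class. As in (1), the guarantee assumes exact minimization, and we make no claim of computational efficiency.

The upper bound also holds under $(\epsilon,\delta)$-DP, but the lower bounds are specific to zCDP and to features that fill the ball. Approximate privacy, or further knowledge of the feature map, may allow smaller error. Determining $R^*$ up to constants for all classes and sample sizes remains open. By Theorem 4.4, it will require algorithms that release something other than the noisy embedding and misfit.

## References

- E. Arias-Castro, E. Candès, H. Helgason, O. Zeitouni. Searching for a trail of evidence in a maze. *Ann. Statist.*, 2008.
- P. Bellec. Sharp oracle inequalities for least squares estimators in shape restricted regression. *Ann. Statist.*, 2018.
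- J. Błasiok, M. Bun, A. Nikolov, T. Steinke. Towards instance-optimal private query release. *SODA*, 2019.
- M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.
- S. Chatterjee. A new perspective on least squares under convex constraint. *Ann. Statist.*, 2014.
- R. Ding, Y. He, Y. Zhu. Differentially private synthetic data via generalized moment matching. arXiv:2610.30196, 2026.
- A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, A. Smola. A kernel two-sample test. *JMLR*, 2012.
- F. Harder, K. Adamczewski, M. Park. DP-MERF: differentially private mean embeddings with random features for practical privacy-preserving data generation. *AISTATS*, 2021.
- F. Harder, M. Jalali Asadabadi, D. J. Sutherland, M. Park. Pre-trained perceptual features improve differentially private image generation. *TMLR*, 2023.
- A. Kattis, A. Nikolov. Lower bounds for differential privacy from Gaussian width. *SoCG*, 2017.
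- G. Lecué, S. Mendelson. Sharper lower bounds on the performance of the empirical risk minimization algorithm. *Bernoulli*, 2010.
- M. Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. arXiv:2201.07329, 2022.
- A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. *STOC*, 2013.
- A. Prasadan, M. Neykov. Information theoretic limits of robust sub-Gaussian mean estimation under star-shaped constraints. arXiv:2412.03832, 2024.
- R. van Handel. On the subgaussian comparison theorem. arXiv:2512.18588, 2025.
- Y. Yang et al. Differentially private neural tangent kernels for privacy-preserving data generation. arXiv:2303.01687, 2023.

# Supplementary Material

## A Proofs

We use the following standard facts.

- **Concentration.** A $u$-Lipschitz function of $Z$ has variance at most $u^2$, and exceeds its mean by $t$ with probability at most $e^{-t^2/(2u^2)}$. The expected maximum of $n$ such functions is at most their largest mean plus $u\sqrt{2\log n}$.
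- **Sudakov.** If $T$ is $u$-separated, then $w(T)\ge cu\sqrt{\log|T|}$.
- **Dudley.** $w(S)\le C\int_0^\infty\sqrt{\log N(S,u)}\,du$, where $N(S,u)$ is the covering number.
- **Testing.** Among $M$ equally likely laws with pairwise KL divergence at most $\kappa$, every test errs with probability at least $1-(\kappa+\log2)/\log M$ (Fano). For two laws, $1-\mathrm{TV}\ge e^{-\kappa}/2$ (Bretagnolle–Huber).

Given $\mu$, fix a nearest point $k_0\in K$ and define

$$f_\mu(h)=\max_{k\in K}\{2\langle h,k-k_0\rangle-L_\mu(k)\}.$$

This function is convex and nonnegative, and $f_\mu(0)=0$. Expanding squares gives

$$L_{\mu+h}(k)=f_\mu(h)-2\langle h,k-k_0\rangle+L_\mu(k). \tag{4}$$

We write $f=f_\mu$ when $\mu$ is clear.

### A.1 Quality of the private minimizer

We first treat $\tilde r$ as fixed.

**Proposition A.1.** *Let $\nu=A\tau$, $\lambda\ge1$ and $r\ge r_\mu$. Fix $\tilde r\ge0$ with $|\tilde r-r|\le\tau\sqrt{2\lambda}$, and put $\psi=\nu^2+\Psi(\nu,2r)$. With probability at least $1-e^{-\lambda}$, Steps 2 and 3 return a point with $L_\mu(\hat k)\le C\lambda\psi$.*

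*Proof.* Put $t_0=C_0\lambda\psi$, with $C_0\ge8$ a large constant. The constants $c,C$ below do not depend on $A$ or $C_0$. We have $|\tilde r-r|\le\sqrt{t_0}/2$, so

$$r^2>t_0\quad\Longrightarrow\quad\nu\le r/2\le\tilde r\le2r. \tag{5}$$

We also use $\log\lfloor e^d\rfloor\ge d/2$ for $d\ge1$.

Let $y\in K_\eta$. If $u>\eta$, then $H(u)<(u^2+\tilde r^2)/\nu^2$. If $0<u\le\eta$, then $K_\eta\cap B(y,2u)=\{y\}$. In either case, $K_\eta\cap B(y,2u)$ is covered by at most $\exp((u^2+\tilde r^2)/\nu^2)$ balls of radius $u$ centered in $K_\eta$. Iterating, the log covering number of $K_\eta\cap B(y,\Delta)$ at radius $2^{-j}\Delta$ is at most $j(\Delta^2+\tilde r^2)/\nu^2$. Dudley's inequality gives

$$w\big(K_\eta\cap B(y,\Delta)\big)\le C\Delta(\Delta+\tilde r)/\nu. \tag{6}$$

*Approximation.* Some $k_1\in K_\eta$ is within $3\eta$ of $k_0$, so $L_\mu(k_1)\le6r\eta+9\eta^2$. We claim that $L_\mu(k_1)\le t_0$ for large $C_0$. Since $\eta^2\le\eta(\nu,0)^2\le\psi$, this is clear if $r^2\le t_0$.

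Otherwise, (5) applies. Take any $u>0$ with $\nu^2H(u)\ge u^2+\tilde r^2$. There are $y\in K$ and a $u$-separated set $T\subseteq K\cap B(y,2u)$ of size $\lfloor e^{\tilde r^2/\nu^2}\rfloor$. Then $L_y\le4u^2$ on $T$, and Sudakov's inequality gives $\nu w(T)\ge c'u\tilde r$ for a universal $c'>0$.

If $4u\le c'\tilde r$, then $T$ is a $(\nu,2r)$-tie, so $c'u\tilde r\le\psi$. If not, then $c'u\tilde r<4u^2\le4\psi$. Taking the supremum over $u$ gives $r\eta\le2\tilde r\eta\le C\psi$, which proves the claim.

*Widths of sublevel sets.* For $t\ge t_0$, let $S_t=\{k\in K_\eta:L_\mu(k)\le t\}$. This set contains $k_1$ and lies in $B(\mu,\sqrt{r^2+t})$. We claim that

$$\nu w(S_t)\le Ct. \tag{7}$$

If $t\ge r^2$, then $S_t\subseteq B(k_1,3\sqrt t)$ and $\tilde r\le2\sqrt t$, so (6) proves this.

If $t<r^2$, then (5) applies. Put $n=\lfloor e^{r^2/\nu^2}\rfloor$. Build $T\subseteq S_t$ from one point by repeatedly adding a farthest point, until $|T|=n$ or $T=S_t$. If $T\ne S_t$, its covering radius $u$ is at most $3r$, and $T$ is $u$-separated. Concentration, (6) and Sudakov's inequality give

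$$w(S_t)\le w(T)+\max_{y\in T}w\big(K_\eta\cap B(y,u)\big)+u\sqrt{2\log n}\le w(T)+Cur/\nu\le Cw(T).$$

The conclusion is trivial if $T=S_t$. Finally, $\nu w(T)<t$, since otherwise $T$ would be a $(\nu,2r)$-tie at $\mu$ with $\nu w(T)>\psi$. This proves (7).

*Diameters of sublevel sets.* Let $t\ge t_0$, $k\in S_t$ and $\Delta=\|k-k_0\|$. We claim that

$$\nu\Delta\le12\sqrt{\psi t}. \tag{8}$$

If $t\ge r^2$, then $\Delta\le3\sqrt t$. If $t<r^2$ and $\Delta\le t/r$, then $\Delta\le\sqrt t$. Both cases give (8), because $\nu^2\le\psi$.

In the remaining case, $b:=t/\Delta<r$ and $r\ge\nu$. Put $v=(k-k_0)/\Delta$ and $n=\lceil6b/\nu\rceil$. For $0\le i\le n$, let $y_i=\mu+(ib/n)v$, so that $r_{y_i}\le2r$. Let $z_i\in K$ be nearest to $y_i$, with $z_0=k_0$. Comparing $z_n$ with $k$ in (4) gives

$$2b\langle v,z_n-k_0\rangle\ge2b\Delta-t=b\Delta,$$

so $\|z_n-z_0\|\ge\Delta/2$.

Write $\delta_i=\|z_{i+1}-z_i\|$. Optimality of $z_{i+1}$ at $y_{i+1}$ gives

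$$L_{y_i}(z_{i+1})\le\frac{2b}n\delta_i\le\frac{\nu\delta_i}3\le\frac{\nu\delta_i}{\sqrt{2\pi}}=\nu w(\{z_i,z_{i+1}\}).$$

Each consecutive pair is therefore a $(\nu,2r)$-tie, so $\nu\delta_i\le3\psi$. Summing gives $\nu\Delta/2\le3\psi(1+6t/(\nu\Delta))$. Solving this quadratic inequality yields $\nu\Delta\le6\psi+6\sqrt{\psi t}$, which proves (8).

*Peeling.* Choose $A\ge1$ so that (7) gives $\tau w(S_t)\le t/16$. By the definition of $\hat k$,

$$L_\mu(\hat k)\le L_\mu(k_1)+2\tau\langle Z,\hat k-k_1\rangle .$$

Suppose $L_\mu(\hat k)\in(t/2,t]$, where $t=2^jt_0$ and $j\ge2$. Then $\sup_{k\in S_t}\tau\langle Z,k-k_1\rangle\ge t/8$. This supremum has mean at most $t/16$, and it is $24\sqrt{\psi t}$-Lipschitz in $Z$ by (8). The event therefore has probability at most $\exp(-cC_02^j\lambda)$. For large $C_0$, summing over $j$ gives $\Pr[L_\mu(\hat k)>2t_0]\le e^{-\lambda}$. ∎

*Proof of Theorem 4.1.* With probability at least $1-e^{-\lambda}$, we have $|\tilde r-r_\mu|\le\tau\sqrt{2\lambda}$. Condition on $\tilde r$ and apply Proposition A.1 with $r=r_\mu$.

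For DP-MEPF, apply it with $r=\tilde r=r_\mu+\nu\sqrt p$. Then $\eta(\nu,\tilde r)=0$, so $K_\eta=K$. ∎

### A.2 Lower bound for every class

Assume (3) and identify records with their features. Fix a $\sigma^{-2}$-zCDP algorithm with output $\hat k$. Suppose its expected excess is at most $R$ whenever the misfit is at most $r$. Call $y$ *admissible* if $r_y\le r$. Admissible points have norm at most $3/4$.

For admissible $\mu$ and $\mu+h$, build a dataset as follows. Start with $m$ copies of $\mu$, and replace the first $j=\min\{m,\lceil4m\|h\|\rceil\}$ of them by $\mu+mh/j$. All records lie in the unit ball, and their mean is $\mu+h$. Let $P_h$ be the output law on this dataset.

If $\|h\|,\|h'\|\le b$, the two datasets differ in at most $4mb+1$ records. Hence

$$D_\alpha(P_h\|P_{h'})\le\alpha\big(128b^2/\tau^2+2\big),\qquad\alpha\ge1. \tag{9}$$

For any integrable random $h$ jointly distributed with $\hat k$, conditioning on $\hat k$ in (4) gives

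$$\mathbb EL_{\mu+h}(\hat k)\ge\mathbb Ef(h)-\mathbb Ef\big(\mathbb E[h\mid\hat k]\big). \tag{10}$$

**Lemma A.2.** *If $\mu$ and $\mu\pm h$ are admissible and $\|h\|\le\tau/8$, then $f_\mu(h)+f_\mu(-h)\le CR$.*

*Proof.* Choose the perturbation uniformly from $\pm h$. Its posterior mean is $\beta h$, where $|\beta|\le1$, $\mathbb E\beta=0$ and $\mathbb E|\beta|=\mathrm{TV}(P_h,P_{-h})$. Convexity gives $\mathbb Ef(\beta h)\le\frac12\mathrm{TV}\cdot(f(h)+f(-h))$. By (10),

$$R\ge\tfrac12(1-\mathrm{TV})\big(f(h)+f(-h)\big).$$

By (9), $1-\mathrm{TV}\ge e^{-4}/2$. ∎

The next lemma is the main step. It shows that, except on a very rare event, the posterior mean of a bounded sub-Gaussian perturbation lies in a ball of half the radius. By (10), each halving accounts for about $R$ in excess.

Put $s=\tau/200$. Let $\mathcal V(a)$ be the class of random vectors $V$ with $\|V\|\le a$ and $\mathbb Ee^{\langle u,V\rangle^2}\le2$ for all unit vectors $u$. Define

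$$W(a)=\sup_{V\in\mathcal V(a)}\mathbb Ef(sV)<\infty .$$

**Lemma A.3.** *If $r_\mu+sa\le r$, then $W(a)\le CR\log(2+a)$.*

*Proof.* If $a<24$, then $sa\le\tau/8$, and Lemma A.2 gives $W(a)\le CR$.

Let $a\ge24$ and $V\in\mathcal V(a)$. Draw $\hat k\sim P_{sV}$ and put $V'=\mathbb E[V\mid\hat k]$. Let $\bar P$ be the marginal law of $\hat k$, and let $\ell=(dP_{sV}/d\bar P)(\hat k)$.

Apply the entropy inequality $\mathbb E_Qg\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^g$ to the posterior and prior laws of $V$. Take $g(v)=\langle u,v\rangle^2$, with $u$ a unit vector in the direction of $V'$. This gives

$$\|V'\|^2\le\mathbb E[\log\ell\mid\hat k]+\log2 .$$

By Jensen's inequality, convexity of $x\mapsto x^{-16}$, and (9),

$$\mathbb Ee^{16\|V'\|^2}\le2^{16}\,\mathbb E\ell^{16}\le2^{16}\sup_{\|v\|,\|v'\|\le a}e^{16D_{17}(P_{sv}\|P_{sv'})}\le e^{a^2+556}.$$

Since $a^2\ge576$, the event $E=\{\|V'\|>a/2\}$ has probability $\pi\le e^{-2a^2}$.

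We split $\mathbb Ef(sV')$ according to $E$. By Jensen's inequality, $V'1_{E^c}\in\mathcal V(a/2)$, so $E^c$ contributes at most $W(a/2)$.

For the contribution of $E$, let $V''$ have the law of $V'$ given $E$ with probability $e^{a^2}\pi$, and equal zero otherwise. Then $\|V''\|\le a$ and $\mathbb Ee^{\langle u,V''\rangle^2}\le1+e^{2a^2}\pi\le2$. Thus $V''\in\mathcal V(a)$, and

$$\mathbb E[f(sV')1_E]=e^{-a^2}\,\mathbb Ef(sV'')\le e^{-a^2}W(a).$$

Applying (10) and taking the supremum over $V$ gives

$$(1-e^{-a^2})\,W(a)\le R+W(a/2).$$

Iterate until the radius falls below $24$. This takes $\mathcal O(\log a)$ steps, and the product of the factors $(1-e^{-a^2})^{-1}$ along the way is at most $2$. ∎

*Proof of Theorem 4.2.* Put $\tau_0=\tau/800=s/4$. We bound the two terms of $\Psi$ separately.

*The entropy term.* Suppose $0<u^2\le\tau_0^2H(u)$. Take $e^{H(u)}\ge2$ points forming a $u$-separated subset of $K\cap B(\mu,2u)$, for some $\mu\in K$. The datasets constructed above with these means have misfit zero. By (9), their output laws have pairwise KL divergence at most $H(u)/1000+2$.

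If $H(u)\ge6$, Fano's inequality shows that decoding $\hat k$ to the nearest of these points fails with probability at least $1/2$. If $H(u)<6$, keep just two of the points; decoding then fails with probability at least $e^{-3}/4$. A failure costs at least $u^2/4$. Hence $R\ge c\,\eta(\tau_0,0)^2$.

*The tie term.* Let $T$ be a $(\tau_0,r/25)$-tie at $\mu$, with $|T|\ge2$. Let $k^*$ maximize $\langle Z,k\rangle$ over $T\cup\{k_0\}$, and put

$$X=\langle Z,k^*-k_0\rangle,\qquad U=\mathbb E[Z\mid k^*],\qquad q=\min\{D,4\log|T|\}.$$

For any event $E$ of positive probability, Jensen's inequality and the Gaussian moment generating function give $\|\mathbb E[Z\mid E]\|^2\le2\log(1/\Pr E)$. Thus $\mathbb E\|U\|^2\le2\log(|T|+1)$. Also $\mathbb E\|U\|^2\le D$, so $\mathbb E\|U\|^2\le q$. The event $G=\{\|U\|\le6\sqrt q\}$ therefore has probability at least $35/36$.

We have $\mathbb EX\ge w(T)$. We also have $\mathbb EX\ge\|k-k_0\|/\sqrt{2\pi}$ for each $k\in T$, so concentration gives $\mathbb EX^2\le(1+2\pi)(\mathbb EX)^2$. By Cauchy–Schwarz, $\mathbb E[X1_{G^c}]\le\frac12\mathbb EX$.

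Let $V=\frac12U1_G$. Jensen's inequality gives $\mathbb Ee^{\langle u,V\rangle^2}\le\mathbb Ee^{\langle u,Z\rangle^2/4}=\sqrt2$, so $V\in\mathcal V(3\sqrt q)$. Since $G$ is determined by $k^*$,

$$\mathbb Ef(sV)\ge s\,\mathbb E[X1_G]-\mathbb EL_\mu(k^*)\ge\tfrac s2w(T)-\tau_0w(T)=\tau_0w(T).$$

Finally, $r_\mu+3s\sqrt q\le r/25+24\tau_0\sqrt{\log|T|}\le r$. Lemma A.3 gives $\tau_0w(T)\le CR\log(2+3\sqrt q)\le CR\Lambda$. ∎

### A.3 Removing the logarithm for large samples

We use Theorem 1.1 of van Handel (2025). It states that if a centered vector $Y$ satisfies $\Pr[|\langle u,Y\rangle|>x]\le2e^{-x^2/2}$ for all unit $u$ and all $x\ge0$, then $\mathbb Eg(Y)\le\mathbb Eg(CZ)$ for every convex $g:\mathbb R^D\to\mathbb R$.

*Proof of Theorem 4.3.* Keep the algorithm and $R$ from Section A.2, and put $\bar R=R+\tau^2$. Let $\gamma\le1/400$ be a small universal constant. Now put $s=\gamma\tau$ and $c_0=\gamma/2$, and assume $\sigma\ge\gamma^{-2}$.

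The entropy term was bounded in Section A.2, since $\eta(c_0\tau,0)\le\eta(\tau/800,0)$. Let $T$ be an $(s/2,r/2)$-tie at $\mu$. Then

$$\Gamma:=\mathbb Ef(sZ/\sqrt2)\ge\sqrt2\,s\,w(T)-\tfrac s2w(T)\ge\tfrac s2w(T).$$

It suffices to show that $\Gamma\le C\bar R$.

*Growth of $f$.* For all $h$,

$$f(h)\le C\bar R\,(1+\|h\|^2/\tau^2). \tag{11}$$

If $\|h\|>r/2$, this follows from $f(h)=L_{\mu+h}(k_0)\le4\|h\|^2$. Otherwise, for $h\ne0$, put $n=\lceil8\|h\|/\tau\rceil$. The second difference of $f$ at $y-\mu$ with step $h/n$ equals $f_y(h/n)+f_y(-h/n)$. By Lemma A.2, it is at most $CR$ for $y=\mu+ih/n$ with $|i|<n$. Summing with weights $n-|i|$ gives $f(h)+f(-h)\le Cn^2R$, which proves (11).

*Truncating the output.* Let $\ell_0=\max_{\|h\|\le\tau\sqrt D}f(h)\le C\bar RD$. Replace $\hat k$ by $k_0$ whenever $L_\mu(\hat k)>\ell_0$. This preserves privacy.

If $\|2h\|\le\tau\sqrt D$, a replaced point $k$ satisfies $4\langle h,k-k_0\rangle-L_\mu(k)\le\ell_0<L_\mu(k)$. By (4), the replacement does not increase $L_{\mu+h}$ for these $h$. For arbitrary $h$, the modified output satisfies

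$$L_{\mu+h}(\hat k)\le f(h)+f(-h)+2\ell_0. \tag{12}$$

*The prior.* Let $u_1,\dots,u_M$ be a $\frac12$-net of the unit sphere containing the standard basis, with $M\le6^D$. Let $U$ be the matrix with these columns. Draw

$$g\sim\mathcal N\big(0,(\gamma^2I+U^\top U)^{-1}\big),\qquad V=Ug.$$

Then $\operatorname{Var}g_j\le\gamma^{-2}$. Since $UU^\top\succeq I$, we have $\frac12I\preceq\operatorname{Cov}V\preceq I$. In particular, $\mathbb Ef(sV)\ge\Gamma$.

Start from $m$ copies of $\mu$, and form $M$ disjoint blocks of $n=\lfloor m/M\rfloor$ records. To record $i$ of block $j$, add

$$\tfrac14\operatorname{sign}(g_j)\min\{1,(4ms|g_j|-i+1)_+\}\,u_j .$$

All records stay in the unit ball. Run the modified algorithm on this dataset.

Let $G$ be the event that $\|V\|\le3\sqrt D$ and $4ms|g_j|\le n$ for all $j$. On $G$, the dataset has the admissible mean $\mu+sV$, and $\|2sV\|\le\tau\sqrt D$. Concentration and Chebyshev's inequality give

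$$\Pr G^c\le e^{-2D}+M(8\sigma/n)^2\le2D^{-2}$$

when $m\ge C^D\sigma$. Using the risk bound on $G$, and (11), (12) and Cauchy–Schwarz on $G^c$, we obtain

$$\mathbb EL_{\mu+sV}(\hat k)\le R+C\bar RD\sqrt{\Pr G^c}\le C\bar R. \tag{13}$$

*The posterior mean.* Shifting $g_j$ by $\pm\gamma$ changes at most $4ms\gamma+2\le10\gamma^2\sigma$ records. Let $\bar P_\pm$ and $\bar P$ be the marginal output laws with and without this shift. Group privacy and joint convexity of $e^{(\alpha-1)D_\alpha}$ give $D_\alpha(\bar P_\pm\|\bar P)\le100\alpha\gamma^4$.

Put $X_j=\gamma^2g_j+\langle u_j,V\rangle$ and $X_j'=\mathbb E[X_j\mid\hat k]$. The Gaussian density ratio and Jensen's inequality give

$$\frac{d\bar P_\pm}{d\bar P}(\hat k)=\mathbb E\big[e^{\pm\gamma X_j-\gamma^2(1+\gamma^2)/2}\,\big|\,\hat k\big]\ge e^{\pm\gamma X_j'-\gamma^2}.$$

Taking moments of order $\alpha=\theta/\gamma^2$ yields

$$\mathbb Ee^{\pm\theta X_j'/\gamma}\le e^{\theta+100\theta^2}\qquad\text{for all }\theta\ge1 .$$

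Thus $X_j'$ has sub-Gaussian norm at most $C\gamma$. So does $\mathbb E[\gamma^2g_j\mid\hat k]$, by Jensen's inequality. With $V'=\mathbb E[V\mid\hat k]$, the same therefore holds for $\langle u_j,V'\rangle$. The sub-Gaussian norm of $\langle u,V'\rangle$ is a seminorm in $u$, so the bound extends from the net to the sphere at the cost of a factor $2$.

The vector $V'$ is centered. The comparison theorem and convexity give

$$\mathbb Ef(sV')\le\mathbb Ef(C\gamma sZ)\le\Gamma/2$$

for small enough $\gamma$. By (10) and (13), $\Gamma/2\le C\bar R$. ∎

### A.4 Necessity of the logarithm

*Proof of Theorem 4.4.* Take a tree with its root at level $J$. For $n=J+1,\dots,2J$, every node at level $n-1$ has $2^{4^n}$ children. Give each non-root node $v$ its own coordinate vector $e_v$. Put $a_n=\tau2^{J-n}$, and let

$$K=\Big\{\sum_{n=J+1}^{2J}a_ne_{v_n}:\ (v_n)\text{ is a path from the root to a leaf}\Big\}.$$

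Here $D\ge64^J=r^2/\tau^2$, so $\Lambda\asymp J$. All points of $K$ have the same norm, which is at most $\tau$. Hence $L_\mu(k)=2\big(\max_{k'\in K}\langle\mu,k'\rangle-\langle\mu,k\rangle\big)$.

*Part 1.* Define $\varphi_v=\mu_v$ at leaves. At the other non-root nodes, define

$$\varphi_v=\mu_v+\tfrac12\max_{v'\text{ child of }v}\varphi_{v'} .$$

Distinct nodes have disjoint sets of children. For two inputs $\mu$ and $\bar\mu$, it follows that $\|\varphi-\bar\varphi\|\le\|\mu-\bar\mu\|+\frac12\|\varphi-\bar\varphi\|$. Thus $\mu\mapsto\varphi$ is $2$-Lipschitz, and releasing $\varphi+2\tau Z$ is $\sigma^{-2}$-zCDP.

Descend from the root, always choosing the child with the largest released value. Let $\Delta_n$ be the largest true value of $\varphi$ among the choices at level $n$, minus that of the chosen node. The recursion telescopes to

$$L_\mu(\hat k)=2\sum_na_n\Delta_n .$$

Suppose $r_\mu\le r$. Then $\|\varphi\|\le2\|\mu\|\le4r$, so at most $16\cdot64^J$ nodes have $|\varphi_v|>\tau$. Mark these nodes, their ancestors, and the root. Let $S$ consist of the marked non-root nodes and one best child of each marked non-leaf node. This set does not depend on $Z$, and $\log|S|\le CJ$.

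The descent has three kinds of steps.

- A step into a marked node has $\Delta_n\le4\tau\max_{v\in S}|Z_v|$. Since $\sum_na_n\le\tau$, these steps contribute at most $C\tau^2\sqrt J$ in expectation.
- The first step into an unmarked node contributes at most $8\tau^22^J\max_n\big(2^{-n}\max_{v\text{ at level }n}|Z_v|\big)$. Level $n$ has at most $2^{2\cdot4^n}$ nodes, so a union bound shows that the outer maximum has expectation at most $C$.
- At every later step, all choices have $|\varphi_v|\le\tau$. These steps contribute at most $4\tau^2$ in total.

The expected excess is therefore at most $C2^J\tau^2$.

*Part 2.* Split the root's children into two equal halves. Choose a half uniformly, and then a uniform path $(v_n)$ through it. Let every record equal

$$\mu=b\tau\sum_{n=J+1}^{2J}2^{n-1}e_{v_n}.$$

Then $\|\mu\|\le4^J\tau$, so the misfit is at most $2\cdot4^J\tau$. By symmetry, the misfit is the same for all paths, so $\tilde r$ carries no information.

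Let $Q$ be the law of $\mu+b\tau Z$ given the half, and let $Q_0=\mathcal N(0,b^2\tau^2I)$. For independent $\mu,\mu'$ drawn from that half,

$$1+\chi^2(Q\|Q_0)=\mathbb E\exp\big(\langle\mu,\mu'\rangle/(b\tau)^2\big).$$

The two paths share their first $j\ge1$ non-root nodes with probability $2\prod_{n=J+1}^{J+j}2^{-4^n}$. Hence

$$\chi^2(Q\|Q_0)\le2\sum_{j=1}^J\prod_{n=J+1}^{J+j}e^{-4^n(\log2-1/4)}\le2\sum_{j\ge1}e^{-7j}<0.01 .$$

The laws for the two halves are therefore within total variation $0.1$ of each other. Any rule returns a path in the wrong half with probability at least $0.45$. On that event $\langle\mu,\hat k\rangle=0$, so the excess is

$$2\sum_na_n\,b\tau2^{n-1}=bJ2^J\tau^2 .$$

Some dataset in the support of the prior thus has expected excess at least $0.45\,bJ2^J\tau^2$. ∎
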